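# Recurrent catastrophes and *ex ante* shadow prices—Why no tail, however fat, raises the value of a fish in the canonical fishery by more than a factor *e*

Claude

*Autonomous unpublished manuscript*

**Abstract**

A resource with concave growth is hit by catastrophes that arrive at a constant hazard rate and destroy independent, identically distributed fractions of the stock. The expected shadow price after such an event can be infinite. This paper determines how much that can matter beforehand. With linear utility, the shadow price at every stock level is less than $e$ times the price in the deterministic model with the same expected loss, and the deterministic harvesting rule earns more than $1/e$ of the optimal value. The constant is best possible and requires no condition on the loss distribution, the hazard rate or the discount rate. Among power-law losses, fatter tails have a smaller worst case. The price bound extends to Bayesian learning about the risk. With known risk and any concave utility that is bounded below, the worst-case shadow price at the deterministic steady state lies between 1 and $e$ times the utility gained per unit harvested.

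*JEL classifications:* C61, D81, Q22, Q54

*Keywords:* Catastrophic risk; Fat tails; Fisheries; Certainty equivalence; Shadow prices

## 1. Introduction

A resource can be extremely valuable at the margin once a catastrophe has destroyed most of it. Weitzman's (2009) dismal theorem shows that fat tails can make expected marginal utility infinite. Nævdal (2016) shows that infinite marginal values need no help from the utility function: in the textbook fishery, the shadow price explodes at low stocks whenever the intrinsic growth rate exceeds the discount rate (see also Nævdal and Skonhoft, 2018). He argues that this *ex post* price is irrelevant before a total collapse, because it enters the optimality conditions multiplied by the fraction of the stock that survives. For less severe events, *ex post* prices do affect management (Polasky et al., 2011; de Zeeuw and Zemel, 2012).

This leaves open the case that the debate is about, in which catastrophes are partial, recur, and have a fat-tailed severity. How wrong can a planner be who replaces such a risk by its expected loss and solves a deterministic problem?

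We answer this for a single stock with concave growth, a constant hazard rate and independent, identically distributed proportional losses. There are two main results. First, with linear utility, the true shadow price never exceeds $(1+1/b)^b<e$ times the planner's price, and her harvesting rule is optimal to within the same factor. Here $b$ is an index of the loss distribution. It is zero for a total collapse, and at most $\beta$ if the surviving fraction has distribution function $v^\beta$. The bound is sharp, and the value $e$ is approached with small, frequent losses.

Second, let utility $F$ be concave and bounded below, and let $u^*$ be the deterministic steady-state harvest. The worst-case shadow price at that steady state, over all growth functions, discount rates and risks, lies between 1 and $e$ times $(F(u^*)-F(0))/u^*$. For linear utility, we also find how fast the case of total collapse is approached, and we allow the manager to learn about the risk.

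Horowitz and Lange (2014) and Millner (2013) stress that the dismal theorem prices the first unit of a transfer that is sure to arrive, which does not settle how much should be set aside. Our results quantify the value of the transfer that a resource manager actually has, which is to leave more of the exposed stock in place.

The closest work on harvesting describes the optimal policy and the direction in which risk moves it. Reed (1979) compares stochastic and deterministic escapement, and Lovejoy (1988) gives methods for anticipating the difference. Framstad (2003) and Alvarez and Rakkolainen (2009) characterize threshold policies under jumps. Our expression for the value of a threshold policy is familiar from this literature and from Avram et al. (2007), and the averaging in Eq. (14) is in the spirit of the Wiener–Hopf factorization (Kyprianou, 2014). We know of no earlier bound on the error of certainty equivalence in this model that is uniform over growth functions, discount rates and loss distributions.

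## 2. How the expected *ex post* shadow price can be infinite—why total collapse is not the whole story

Catastrophes occur at the dates $\tau_i$ of a Poisson process with rate $\lambda>0$. The surviving fractions $\xi_i$ are independent copies of an arbitrary random variable $\xi\in[0,1]$, and are independent of the dates. With discount rate $\rho>0$, the problem is

$$V(x)=\sup_u E\int_0^\infty F(u_t)e^{-\rho t}dt\quad\text{s.t.}\quad \dot x=G(x)-u,\quad x(\tau_i^+)=\xi_i\,x(\tau_i^-),\quad x(0)=x. \tag{1}$$

A plan $u\ge0$ may depend on past catastrophes and must keep the stock nonnegative. The growth function $G$ is concave, with $G(0)=0$ and $G'(0)<\infty$. Utility $F$ is continuous, concave and nondecreasing on $[0,\infty)$, normalized so that $F(0)=0$. *Linear utility* means $F(u)=u$, the canonical fishery of Clark and Munro (1975) with costless harvesting and unit price.

A convex combination of feasible plans is feasible from the same combination of initial stocks, so $V$ is concave. It is also nondecreasing. The shadow price $\mu(x)$ is the left derivative of $V$, and primes denote left derivatives where there is a kink. Because the risk recurs, the *ex ante* price is $\mu(x)$ and the *ex post* price is $\mu(\xi x)$.

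Write

$$\ell=\lambda E(1-\xi),\qquad k=\rho+\ell,\qquad N(x)=G(x)-\ell x,\qquad R(x)=G(x)-kx. \tag{2}$$

Thus $\ell$ is the expected loss rate, $N$ is growth net of expected losses, and $R$ is the rent that remains after interest on the stock. We assume that $R$ attains a maximum, and let $x^*$ be its smallest maximizer. Except in Proposition 8, we take $x^*>0$.

The *benchmark* is the deterministic model $\dot x=N(x)-u$. Its steady state is $x^*$, with harvest $u^*=N(x^*)$. With linear utility its shadow price is (Nævdal, 2016, Eq. (10))

$$\mu_0(x)=\exp\left(\int_x^{x^*}\frac{R'(y)}{N(y)}dy\right)\ \text{ for }x\le x^*,\qquad \mu_0(x)=1\ \text{ for }x\ge x^*. \tag{3}$$

We use two instances of Dynkin's formula (Davis, 1993). The first holds for every plan:

$$E\int_0^Tu_te^{-\rho t}dt+E\left[e^{-\rho T}x_T\right]=x+E\int_0^TR(x_t)e^{-\rho t}dt. \tag{4}$$

The second concerns the *escapement rule* with target $a$, where $G>0$ on $(0,a]$. This rule harvests nothing below $a$ and harvests $G(a)$ at $a$. Any initial excess over $a$ is taken at once, which is a limit of feasible plans. Let $J_a(x)$ be its expected discounted harvest. Suppose that $h$ is continuous on $[0,a]$ and locally Lipschitz on $(0,a]$, that $f$ is bounded, that $h(0)=f(0)=0$, and that

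$$(\rho+\lambda)h(x)=G(x)h'(x)+f(x)+\lambda Eh(\xi x),\qquad 0<x\le a. \tag{5}$$

Under the rule, the expected rate of change of $e^{-\rho t}h(x_t)$ is $-e^{-\rho t}(f(x_t)+h'(a)u_t)$. Therefore

$$h(x)=h'(a)J_a(x)+E\int_0^\infty f(x_t)e^{-\rho t}dt,\qquad 0\le x\le a. \tag{6}$$

We will not need to solve Eq. (1). Instead we compare it with lakes in which a buffer stock costs nothing to hold. Call $r$ a *rent function* if it is bounded, concave and nondecreasing, with $r(0)=0$ and $r'(0)<\infty$. Let $X_t$ be an unharvested stock that starts at $x$, has growth function $\Gamma(x)=kx+r(x)$ and suffers the catastrophes in Eq. (1). Define

$$W_r(x)=x+E\int_0^\infty r(X_t)e^{-\rho t}dt. \tag{7}$$

**Proposition 1.** *Let $r$ and $\tilde r$ be rent functions.*

*(a) $W_r$ is continuous and concave, with $W_r(0)=0$. On $(0,\infty)$ it is continuously differentiable, $W_r'$ decreases to 1 at infinity, and*

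$$\Gamma(x)W_r'(x)=(\rho+\lambda)W_r(x)-\lambda EW_r(\xi x). \tag{8}$$

*(b) If $r\le\tilde r$, then $W_r\le W_{\tilde r}$. If $\tilde r(x)=cr(x/c)$ with $c>0$, then $W_{\tilde r}(x)=cW_r(x/c)$.*

*(c) $xW_r'(x)$ is nondecreasing.*

**Proof.** Fix the catastrophes. By comparison of scalar differential equations, $X_t$ is continuous, concave and nondecreasing in $x$, and nondecreasing in $r$. Replacing $(x,r)$ by $(cx,cr(\cdot/c))$ multiplies it by $c$. This gives (b), and shows that $U=W_r-x$ is bounded, continuous, concave and nondecreasing.

Let $\varphi_t$ be the flow of $\Gamma$. Conditioning on the first catastrophe gives

$$U(x)=\int_0^\infty e^{-(\rho+\lambda)t}\left[r(\varphi_tx)+\lambda EU(\xi\varphi_tx)\right]dt.$$

As $\Gamma>0$ on $(0,\infty)$, differentiation along the flow shows that $U$ is continuously differentiable there and yields Eq. (8). This proves (a).

For (c), take $c>1$ and let $D(x)=W_r(cx)-W_r(x)$, which is positive for $x>0$ and zero at 0. Since $\Gamma(cx)\le c\Gamma(x)$, Eq. (8) implies

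$$\Gamma(x)D'(x)\ge(\rho+\lambda)D(x)-\lambda ED(\xi x).$$

If the maximum of $D$ over an interval $[0,x]$ were attained at an interior point $y$, we would have $0\ge\rho D(y)>0$. Hence $D$ is nondecreasing. Divide by $c-1$ and let $c\to1$. □

For $0<a\le x^*$, let $r_a(x)=R(\min\{x,a\})$. Write $W_a$ for $W_{r_a}$, and $W$ for $W_{x^*}$. Since $R\le r_{x^*}$, the stock under any plan lies below the process that defines $W$. Eq. (4) and Jensen's inequality then give

$$E\int_0^\infty u_te^{-\rho t}dt\le W(x),\qquad \rho V(x)\le F(\rho W(x)). \tag{9}$$

In particular, $V$ is finite and continuous at zero. Eqs. (6) and (8) give

$$W_{a'}(x)=W_{a'}'(a)\,J_a(x)\qquad\text{for }x\le a\le a'\le x^*. \tag{10}$$

An example shows that the dismal theorem has a counterpart in this model even with linear utility. For $\beta>0$, take

$$\Pr(\xi\le v)=v^\beta,\qquad G(x)=kx+s\min\{x,1\},\qquad s=\ell/\beta. \tag{11}$$

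Then $\ell=\lambda/(1+\beta)$ and $x^*=1$. Here $R$ is itself a rent function, so Eq. (6) gives $J_a(x)=W(x)/W'(a)$ for every $a\ge x$. Letting $a\to\infty$ and using Eq. (9) shows that $V=W$. The function $x^\theta$ solves Eq. (5) on $(0,1]$ with $f=0$ when $\theta\in(0,1)$ is the root of

$$\lambda\theta^2=\rho(1-\theta)\beta(\beta+\theta). \tag{12}$$

By Eq. (6), $V(x)=V(1)x^\theta$ on $[0,1]$. The expected *ex post* price at the steady state is therefore $\mu(1)E\xi^{\theta-1}$, which is infinite if $\beta+\theta\le1$. Since $\theta\to0$ as $\rho\to0$, this happens for every $\beta<1$ at low discount rates. The manager would then pay any price for the first unit of fish delivered safely after the next catastrophe.

## 3. The role of tails in *ex ante* management—why we care by less than a factor *e*

A fish left in the lake shares the fate of the others, so its *ex post* price is weighted by $\xi$. Proposition 1(c) says that $\xi W_r'(\xi x)\le W_r'(x)$, which keeps the weighted price finite. It does not by itself bound the cumulative effect of many catastrophes, and that is the task of this section.

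For $0<v\le1$, define

$$A(v)=\rho+\lambda\Pr(\xi<v),\qquad B(v)=\rho+\lambda E(1-\xi/v)_+,\qquad b=\sup_{v}\frac{A(v)}{B(v)}-1. \tag{13}$$

The index $b$ is small when losses that pass any given level tend to pass it by a wide margin. We always have $0\le b\le\lambda/\rho$. A total collapse has $b=0$, and the power law in Eq. (11) has $b\le\beta$. The expression $(1+1/b)^b$, read as 1 when $b=0$, increases from 1 towards $e$.

For a continuous, concave, nondecreasing $h$ with $h(0)=0$, let

$$\begin{aligned}M_h(x)&=(\rho+\lambda)h(x)-\lambda Eh(\xi x)-kxh'(x)=x\int_0^1A(v)\left[h'(vx)-h'(x)\right]dv,\\ P_h(x)&=\int_0^1B(v)h'(vx)\,dv.\end{aligned} \tag{14}$$

The two forms of $M_h$ agree because $\int_0^1A(v)dv=k$. The function $P_h$ is a weighted sum of prices at lower stocks. Appendix A shows that it is locally absolutely continuous, with

$$P_h'(x)=-M_h(x)/x^2. \tag{15}$$

All our bounds are expressed through the number

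$$C=\sup_{0<a\le x^*}W_a'(a).$$

**Proposition 2.** *$C\le(1+1/b)^b<e$.*

**Proof.** Fix $a$, and write $w=W_a'$, $P=P_{W_a}$ and $\kappa=\int_0^1B(v)dv$. By Eq. (8), $M_{W_a}(x)=R(a)w(x)$ for $x\ge a$. On this range we have

$$P'(x)=-\frac{R(a)w(x)}{x^2},\qquad P(x)-\kappa w(x)=\int_0^1B(v)\left[w(vx)-w(x)\right]dv\ge\frac{R(a)w(x)}{(1+b)x}.$$

The inequality uses $B\ge A/(1+b)$ and concavity. Moreover, $P(x)\to\kappa$ as $x\to\infty$, and $xP(x)$ is nondecreasing by Proposition 1(c).

Change variable to $\sigma=R(a)/(\kappa x)$, which ranges over $(0,\sigma_a]$ with $\sigma_a=R(a)/(\kappa a)$, and let $Q(\sigma)=P(x)/\kappa$. The four facts become

$$Q'(\sigma)=w(x),\qquad \left(1+\frac{\sigma}{1+b}\right)Q'\le Q,\qquad Q(0^+)=1,\qquad \frac{Q(\sigma)}{\sigma}\text{ is nonincreasing}.$$

Integrating the differential inequality gives

$$Q(\sigma)\le\left(1+\frac{\sigma}{1+b}\right)^{1+b},\qquad Q'(\sigma)\le\left(1+\frac{\sigma}{1+b}\right)^{b}.$$

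We must bound $w(a)=Q'(\sigma_a)$. If $b=0$, or if $\sigma_a\le\bar\sigma:=1+1/b$, the second inequality suffices. Otherwise, because $Q/\sigma$ is nonincreasing,

$$Q'(\sigma_a)\le\frac{Q(\sigma_a)}{\sigma_a}\le\frac{Q(\bar\sigma)}{\bar\sigma}\le\frac{(1+1/b)^{1+b}}{1+1/b}=(1+1/b)^b.\qquad\square$$

Proposition 2 concerns a lake whose rent stops rising at the current stock. The next result shows that the factor does not compound when the rent continues to rise.

**Proposition 3.** *$W'(x)\le C\mu_0(x)$ for all $x>0$.*

**Proof.** Take $0<a<a'\le x^*$ and let $c=R(a')/R(a)$. Concavity gives $1\le c\le a'/a$. For $y\le ca$ we have $r_{a'}(y)=R(y)\le cR(y/c)$, and for $y\ge ca$ we have $r_{a'}(y)\le cR(a)$. Hence $r_{a'}\le cr_a(\cdot/c)$. By Proposition 1,

$$W_{a'}(a)\le cW_a(a/c)\le W_a(a)+(c-1)\left[W_a(a)-aW_a'(a)\right].$$

Eq. (8) and concavity imply $N(a)W_a'(a)\ge\rho W_a(a)$, so the bracket is at most $W_a(a)R(a)/N(a)$. By Eq. (10), the ratio $W_{a'}/W_a$ is constant on $(0,a]$. On that interval, therefore,

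$$\frac{W_{a'}}{W_a}\le1+\frac{R(a')-R(a)}{N(a)}\le\exp\left(\frac{R(a')-R(a)}{N(a)}\right).$$

Now fix $x\le x^*$. Multiply these inequalities along a partition of $[x,x^*]$ and let the mesh tend to zero. By Eq. (3), the constant ratio $W/W_x$ on $(0,x]$ is at most $\mu_0(x)$. Thus $W'(x)\le\mu_0(x)W_x'(x)\le C\mu_0(x)$. For $x>x^*$, use $W'(x)\le W'(x^*)\le C$. □

We can now prove the main price bound.

**Proposition 4.** *In problem (1), for every distribution of $\xi$ and every $0<x\le x^*$,*

$$\mu(x)\le C\,\frac{F(N(x))}{N(x)}\,\mu_0(x),\qquad C\le(1+1/b)^b<e. \tag{16}$$

*In particular, $\mu(x^*)\le eF(u^*)/u^*$. With linear utility, $\mu(x)\le C\mu_0(x)<e\mu_0(x)$ for every $x>0$.*

**Proof.** Fix $0<a\le x^*$. Let $p$ be a supergradient of $F$ at $N(a)$, and put

$$\alpha=F(N(a))-pN(a)\ge0,\qquad \bar p=\frac{F(N(a))}{N(a)}=p+\frac{\alpha}{N(a)}.$$

Then $F(u)\le\alpha+pu$. For $m>p$, the function $H(m)=\sup_{u\ge0}(F(u)-mu)$ is continuous and nonincreasing, with values in $[0,\alpha]$. Appendix A verifies the following form of the dynamic programming equation. If $m>p$ is a supergradient of $V$ at $x>0$, then

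$$(\rho+\lambda)V(x)\le mG(x)+H(m)+\lambda EV(\xi x),\quad\text{with equality if }m=\mu(x). \tag{17}$$

By Proposition 3, it is enough to show that $c:=\mu(a)/W'(a)$ is at most $\bar p$. Suppose that $c>\bar p$.

First consider stocks below $a$. We have $\mu\ge\mu(a)\ge c>p$ on $(0,a]$. By Eqs. (8) and (17), $D=V-cW$ satisfies Eq. (5) with $f=H(\mu)$, and $D'(a)=0$. This $f$ is nonnegative and nondecreasing, and the stock under an escapement rule is nondecreasing in its initial value. Eq. (6) therefore shows that $D$ is nonnegative and nondecreasing on $[0,a]$.

Next choose $c'\in(\bar p,c)$ and define the concave function

$$S(x)=c'W(x)-\frac{\alpha}{N(a)}(x-a)_+.$$

Its slopes exceed $p$. On $[0,a]$, the difference $V-S=D+(c-c')W$ is nondecreasing, and it is positive at $a$. Eq. (9) gives $V\le pW+\alpha/\rho$, so $V(x)-S(x)\le\alpha/\rho-(c'-\bar p)x$. Hence $V-S$ attains a positive global maximum at some $y\ge a$.

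Let $m$ be the right derivative of $S$ at $y$. By maximality, the right derivative of $V$ at $y$ is at most $m$, while $\mu(y)\ge S'(y)\ge m$. Thus $m$ is a supergradient of $V$ at $y$. With $\Gamma(y)=ky+r_{x^*}(y)$, Eq. (8) gives

$$\begin{aligned}(\rho+\lambda)S(y)-m\Gamma(y)-\lambda ES(\xi y)&=\frac{\alpha}{N(a)}\left[\Gamma(y)+\lambda E(\xi y-a)_+-(\rho+\lambda)(y-a)\right]\\&\ge\frac{\alpha}{N(a)}\left[r_{x^*}(y)+\rho a\right]\ge\alpha.\end{aligned}$$

Subtract this from Eq. (17), using $G\le\Gamma$ and $H(m)\le\alpha$. The result is

$$(\rho+\lambda)(V-S)(y)\le\lambda E(V-S)(\xi y)\le\lambda(V-S)(y),$$

which contradicts $(V-S)(y)>0$. This proves Eq. (16). With linear utility and $x>x^*$, concavity gives $\mu(x)\le\mu(x^*)\le C$. □

The same constant bounds the cost of acting on the benchmark.

**Proposition 5.** *With linear utility, $J_{x^*}(x)\ge V(x)/C>V(x)/e$ for every $x>0$. More generally, $J_a(x)\ge V(x)/(C\mu_0(a))$ for every target $0<a\le x^*$.*

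**Proof.** For $x\le a$, Eq. (10) gives $J_a(x)=W(x)/W'(a)$. For $x>a$, concavity gives

$$J_a(x)=x-a+\frac{W(a)}{W'(a)}\ge\frac{W(x)}{W'(a)}.$$

Now use $V\le W$ and Proposition 3. □

The rule with target $x^*$ uses nothing about the risk except $\ell$. It adds the expected loss rate to the discount rate in the usual golden rule. The second statement covers a planner who overestimates $\ell$ and picks a lower target. From a stock below that target, she earns the fraction $1/\mu_0(a)$ of the optimum in the benchmark, and risk costs her at most a further factor $C$.

**Proposition 6.** *(a) Let utility be linear and $\beta>0$. Over all models with $b\le\beta$, the suprema of $\mu(x^*)/\mu_0(x^*)$ and of $V(x^*)/J_{x^*}(x^*)$ both equal $(1+1/\beta)^\beta$. They are approached by Eq. (11) as $\rho\to0$. Hence $e$ cannot be replaced by a smaller universal constant in Propositions 4 and 5.*

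*(b) Fix any $F$ as in Section 2 and any $u^*>0$. Over all models with benchmark harvest $u^*$,*

$$\frac{F(u^*)}{u^*}\le\sup\mu(x^*)\le e\,\frac{F(u^*)}{u^*}. \tag{18}$$

**Proof.** The upper bounds are Propositions 4 and 5. In Eq. (11) we have $V=W$, so both ratios in (a) equal $W'(1)$. Its limit, and the lower bound in (b), are calculated in Appendix A. □

Among power laws, the worst case thus improves as the tail gets fatter. For $\beta=1/2$ it is $\sqrt3$, and for $\beta=1/10$ it is about 1.27, although the expected *ex post* price can be infinite in both cases. The factor $e$ is approached as $\beta\to\infty$, when individual losses become small.

For differentiable $F$ with $F'(u^*)>0$, the benchmark price at the steady state is $F'(u^*)$. Eq. (18) says that the largest factor by which risk can raise it is, to within a factor $e$,

$$\frac{F(u^*)-F(0)}{u^*F'(u^*)}.$$

This ratio corresponds to the value-of-life parameter that Weitzman (2009) sends to infinity. The worst-case *ex ante* price grows only in proportion to it, with a constant that depends on neither the tail nor the discount rate.

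Concave growth cannot be dropped from Proposition 5. Take a smooth $G$ that is negative on $(0,1)$, positive on $(1,10)$ and maximal at 2, and let $\xi\equiv1/4$ and $x(0)=2$. Then $x^*\le2$, so the benchmark rule loses the lake at the first catastrophe and earns at most $2+G(2)/\lambda$. Let $T$ be the time needed to grow from 2 to 8. The rule with target 8 reaches that target at least $1/(e^{\lambda T}-1)$ times on average, and each visit yields an expected harvest $G(8)/\lambda$. The ratio of the two values is unbounded as $\rho\to0$ and then $\lambda\to0$.

## 4. Severe catastrophes and unknown tails—why the bound survives both

For a total collapse, $b=0$ and $C=1$, so with linear utility the benchmark rule is exactly optimal. This agrees with Nævdal (2016). We now ask how severe a catastrophe must be for this to hold approximately.

**Proposition 7.** *Suppose that $\xi\le e^{-z}$ almost surely, where $z>1$. Then*

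$$1-\frac1C\le\frac{1+\ln z}{z}. \tag{19}$$

*With linear utility, the benchmark rule therefore loses at most this fraction of the optimal value. The supremum of its proportional loss over such models is at least $(1-ze^{-z})z^{-1}\ln((1+z)/2)$, and so is asymptotic to $(\ln z)/z$ as $z\to\infty$.*

**Proof.** Fix $a$, and write $w=W_a'$, $q(x)=xw(x)$, $\Gamma(x)=kx+r_a(x)$ and $\varepsilon=e^{-z}$. For $x>a$ we may differentiate Eq. (8), since $\xi w(\xi x)\le w(x)$. This gives

$$-\Gamma(x)w'(x)=\lambda E\left[\xi\left(w(\xi x)-w(x)\right)\right], \tag{20}$$

where the bracket is zero when $\xi=0$. We derive two bounds on $-w'$.

As $q$ is nondecreasing, the right side of Eq. (20) is at most $\lambda q(\varepsilon x)/x$. Eq. (8) gives

$$\Gamma(x)w(x)\ge\lambda\left(W_a(x)-W_a(\varepsilon x)\right)\ge\lambda zq(\varepsilon x).$$

Hence $-w'(x)\le w(a)/(zx)$ for $x>a$.

Since $w$ is nonincreasing and $q$ is nondecreasing, $w$ is locally Lipschitz and $-x^2w'\le q$ almost everywhere. Let $L$ be the essential supremum of $-x^2w'$ on $(0,\bar x]$, where $\bar x>a$. For $a<x\le\bar x$, the bracket in Eq. (20) is at most $L(1-\xi)/x$, so $-x^2w'(x)\le L\ell/k$. Thus $L\le\max\{q(a),L\ell/k\}$, and $\ell<k$ forces $L\le q(a)$. As $\bar x$ is arbitrary, $-w'(x)\le aw(a)/x^2$ for all $x>a$.

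Combining the two bounds,

$$w(a)-1\le w(a)\int_a^\infty\min\left\{\frac1{zx},\frac a{x^2}\right\}dx=w(a)\,\frac{1+\ln z}{z}.$$

This proves Eq. (19). The lower bound is calculated in Appendix A. □

The total-collapse limit is therefore uniform over lakes, but it is approached very slowly. If at most one fish in a million survives, the worst-case loss is still between 14% and 27%.

Weitzman's fat tails arise because the distribution has to be learned. Suppose, then, that the manager knows $G$ but has an arbitrary prior over $\omega$, the pair consisting of $\lambda$ and the distribution of $\xi$. She observes the dates and severities of catastrophes and maximizes expected discounted harvest. Her value function $V_B$ is concave, and we denote its left derivative by $\mu_B$. Let $\mu_0(x;\omega)$ be the benchmark price for $\omega$, which is 1 if $x^*(\omega)=0$.

**Proposition 8.** *Let utility be linear, and suppose that $G(x)-\rho x$ attains a maximum. For every prior and every $x>0$,*

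$$\mu_B(x)\le e\,E_\omega\,\mu_0(x;\omega).$$

**Proof.** Let $Y_t^x$ be the unharvested stock in Eq. (1). Take any plan $u$ from $x$, with stock $x_t$, and take $0<y<x$. From $y$, let $\tilde u$ harvest nothing until $Y_t^y$ meets $x_t$, and follow $u$ thereafter. This plan requires no knowledge of $\omega$. Denote its stock by $\tilde x_t\le x_t$.

Condition on $\omega$ and let $r=r_{x^*}$, with $r=0$ if $x^*=0$. Before the meeting, $\tilde x_t=Y_t^y\le x_t\le Y_t^x$. Because $R-r$ is nonincreasing and $r$ is nondecreasing,

$$R(x_t)-R(\tilde x_t)\le r(Y_t^x)-r(Y_t^y).$$

This also holds after the meeting, when the left side is zero. By Eq. (4), the difference in expected discounted harvest is at most $Z(x)-Z(y)$, where

$$Z(x)=x+E\int_0^\infty r(Y_t^x)e^{-\rho t}dt.$$

If $x^*=0$, then $Z'=1$. Otherwise, as in Proposition 1, $Z$ is concave, $Z\le W$, and $Z$ solves Eq. (5) on $(0,x^*]$ with $f=0$. By Eq. (6) it is proportional to $W$ on that interval, so $Z'\le W'\le e\mu_0$ there. Concavity extends $Z'\le e\mu_0$ to larger stocks.

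Averaging over $\omega$ and taking the supremum over $u$ gives

$$V_B(x)-V_B(y)\le e\,(x-y)\,E_\omega\,\mu_0(y;\omega).$$

By Eq. (3), $\mu_0(y;\omega)\le\max\{1,x^*(\omega)/y\}$, and $x^*(\omega)$ is bounded by a maximizer of $G(x)-\rho x$. We may therefore divide by $x-y$ and let $y\uparrow x$ under the expectation. □

If the manager knows $\ell$ but nothing else about the risk, she need not learn at all to obtain the guarantee in Proposition 5. For every $\omega$, the benchmark rule earns more than $1/e$ of what a fully informed manager could earn.

## 5. Summary and conclusion

We have studied a single stock with concave growth, exposed to independent proportional catastrophes at a constant hazard rate. The expected *ex post* shadow price can be infinite, but its influence on *ex ante* management has a universal limit. With linear utility, replacing the risk by its expected loss understates the shadow price by less than a factor $e$, and it gives a rule that is optimal to within that factor. No smaller constant is valid. With concave utility that is bounded below, the worst-case price at the deterministic steady state is determined, to within the same factor, by the utility gained per unit harvested.

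A factor $e$ can be economically important, so these results are no argument for ignoring risk. They show that, in this class of models, tail thickness alone cannot make the risk premium arbitrarily large. A tipping point can make the welfare error arbitrarily large, and an arbitrarily large utility loss at zero harvest can do the same to the price. We have made no claim about stock-dependent hazards or several interacting stocks, and the exact constant in Eq. (18) for a given nonlinear utility function remains open.

## Appendix A. Calculations

*The identity in Eq. (15).* For a fixed $\xi\in[0,1]$,

$$\int_\xi^1\left(1-\frac\xi v\right)h'(vx)\,dv=\frac{h(x)-h(\xi x)}{x}-\xi\int_{\xi x}^x\frac{h'(y)}{y}dy,$$

where the last term is omitted if $\xi=0$. The right side is locally Lipschitz in $x>0$. Almost everywhere, its derivative is

$$-\frac{h(x)-h(\xi x)-(1-\xi)xh'(x)}{x^2}.$$

The numerator is nonnegative by concavity. Integrate over an interval of $x$. Then integrate over $\xi$ with respect to $\lambda$ times its distribution plus an atom of mass $\rho$ at zero. Tonelli's theorem gives Eq. (15) in integrated form. If $h'$ is continuous, so is $M_h$, and the identity holds at every point.

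*The inequality in Eq. (17).* Let $\Psi(x)=\lambda EV(\xi x)$, which is continuous. By the dynamic programming principle, $V(x)$ is the supremum of

$$\int_0^Te^{-(\rho+\lambda)t}\left[F(u_t)+\Psi(x_t)\right]dt+e^{-(\rho+\lambda)T}V(x_T) \tag{A.1}$$

over deterministic plans with $\dot x=G(x)-u$, where $T$ may depend on the plan. Holding $u$ constant for a short time shows that, wherever $V$ is differentiable,

$$(\rho+\lambda)V(x)\ge F(u)+\mu(x)(G(x)-u)+\Psi(x)\qquad\text{for all }u\ge0. \tag{A.2}$$

Taking limits from the left extends this to every $x>0$. It remains to prove the weak inequality in Eq. (17).

Suppose that it fails, and let $g(y)=V(x)+m(y-x)\ge V(y)$. There are then $\eta>0$ and $\delta\in(0,x)$ such that

$$(\rho+\lambda)g(y)-mG(y)-H(m)-\Psi(y)\ge\eta\qquad\text{for }|y-x|\le\delta.$$

Let $T$ be the smaller of 1 and the exit time from this interval. Replacing $V(x_T)$ by $g(x_T)$ shows that Eq. (A.1) is at most

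$$V(x)-\int_0^Te^{-(\rho+\lambda)t}\left[\eta+H(m)+mu_t-F(u_t)\right]dt.$$

The bracket is at least $\eta$ and at least $(m-p)u_t-\alpha$. It is therefore at least a positive constant times $1+u_t$. Either $T=1$ or the stock moves by $\delta$, so $\int_0^T(1+u_t)dt$ is bounded away from zero over all plans. The supremum of Eq. (A.1) is then below $V(x)$, a contradiction.

*The limit in Proposition 6(a).* In Eq. (11), fix $\lambda$ and $\beta$. Write $w=W'$ and $I(x)=\int_0^1v^\beta w(vx)dv$. Then

$$I\ge\frac1{1+\beta},\qquad I(1)=\frac{w(1)}{\beta+\theta},\qquad xI'=w-(1+\beta)I.$$

For $x\ge1$, Eq. (8) reads $(\ell x+s)w=\lambda xI+\rho(W-xw)$. Hence

$$-\frac{I'}{I}=\frac{1+\beta}{x(1+\beta x)}-\frac{\rho(W-xw)}{x(\ell x+s)I}.$$

By Eq. (12), both $\theta$ and $\rho/\theta$ tend to zero with $\rho$. Also,

$$0\le\rho(W-xw)\le\rho xW(1)=\frac{\rho xw(1)}{\theta}\le\frac{e\rho x}{\theta}.$$

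The last term in the expression for $-I'/I$ therefore vanishes uniformly on bounded intervals. Integrate over $[1,\bar x]$, use $I(\bar x)\ge1/(1+\beta)$, and let $\rho\to0$ and then $\bar x\to\infty$. Since $\int_1^\infty dx/(x(1+\beta x))=\ln(1+1/\beta)$, we obtain

$$\liminf_{\rho\to0}\frac{1+\beta}{\beta}\,w(1)\ge(1+1/\beta)^{1+\beta}.$$

Together with Proposition 2, this gives $w(1)\to(1+1/\beta)^\beta$.

The example can be given a carrying capacity by bending $G$ down beyond a large stock $a$. On $[0,a]$, the value function then lies between $W/W'(a)$ and $W$. As $a\to\infty$ it converges to $W$, and by concavity its derivative at 1 converges to $w(1)$.

*The lower bound in Proposition 6(b).* Fix $\varepsilon\in(0,1)$ and let $\xi\equiv\varepsilon$. Choose $\lambda$ so that $\lambda\int_\varepsilon^1(1-\varepsilon/v)dv=u^*$. For $\rho<u^*$, let $G(x)=kx+s\min\{x,1\}$ with $s=u^*-\rho$. Then $x^*=1$ and $N(1)=u^*$.

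Eq. (A.2) with $u=s$ gives $M_V(x)\ge F(s)$ for $x\ge1$. By Eq. (15), $P_V(x)\ge F(s)/x$ there. Evaluating at $x=1/\varepsilon$ and using concavity,

$$\varepsilon F(s)\le P_V(1/\varepsilon)\le\rho\varepsilon V(1/\varepsilon)+u^*\mu(1).$$

For every $\rho$ we have $G(x)\le(\ell+u^*)x$, and

$$\ell+u^*+\lambda\ln\varepsilon=u^*-\lambda\int_\varepsilon^1\left(1-\frac\varepsilon v\right)\frac{dv}{v}<0.$$

By the law of large numbers, the unharvested stock is thus bounded by a process that does not depend on $\rho$ and tends to zero almost surely. Eq. (7) gives $\rho W(1/\varepsilon)\to0$ as $\rho\to0$, and Eq. (9) gives $\rho V(1/\varepsilon)\to0$. Therefore $\liminf_{\rho\to0}\mu(1)\ge\varepsilon F(u^*)/u^*$. Finally, let $\varepsilon\to1$.

*The lower bound in Proposition 7.* Let $\xi\equiv\varepsilon=e^{-z}$ and $G(x)=kx+s\min\{x,1\}$, with $s=\lambda z-\ell>0$. As in Section 2, $V=W$ and $W(x)=W(1)x^\theta$ on $[0,1]$, where now

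$$\lambda\left(e^{-z\theta}-1+z\theta\right)=\rho(1-\theta).$$

Again $\theta\to0$ as $\rho\to0$. With $w=W'$ and $1<x<z$, Eq. (20) gives

$$-\left[\rho x+\lambda(x+z)\right]w'(x)\ge\lambda w(1)\,\frac{\varepsilon^\theta-\varepsilon z}{x}.$$

From $x=1$, the benchmark rule loses the fraction $1-1/w(1)$ of the optimal value. Since $w(z)\ge1$,

$$\liminf_{\rho\to0}\left(1-\frac1{w(1)}\right)\ge(1-ze^{-z})\int_1^z\frac{dx}{x(x+z)}=\frac{1-ze^{-z}}{z}\ln\frac{1+z}{2}.$$
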